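# Resets versus Delay in the Monitoring of Unknown Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Kiefer, Křetínský and Weininger enforce ω-regular properties in unknown finite Markov chains by observing states and resetting suspicious runs. We ask how few resets are possible if a run that can no longer satisfy the property must be aborted after a short expected delay. We consider monitors that, like theirs, watch the product with a deterministic automaton and keep only a counter across resets.

For recurrence (deterministic Büchi) properties, polynomial worst-case delay forces $\Omega(H^{1/(\ln n+O(1))})$ expected runs on *every* chain with $n$ states. Here $H$ is the largest expected time to reach an accepting state within the best good bottom component. Unless the property is an obligation, a variant of their cautious monitor attains the exponent $1/\ln n$, including its leading constant, on a biased random walk.

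This lets us classify the worst-case value of observing states, when transition probabilities are bounded below. Matching the expected number of runs up to a factor 4 while seeing only labels has a cost in delay. The cost is polynomial for obligation properties, exactly quasi-polynomial for the other recurrence properties, and at least exponential for all remaining ω-regular properties.

## 1 Introduction

No finite execution proves or refutes a liveness property such as $\mathbf{GF}p$. Nevertheless, Esparza et al. [6] showed that every ω-regular property of positive probability can be *enforced* in an unknown finite Markov chain. A monitor watches the states and occasionally resets the system, and almost surely its last run is infinite and satisfies the property. Their *cautious* monitor aborts as soon as the explored graph looks bad, and may need exponentially many resets. Their *bold* monitor, given a bound on the transition probabilities, needs almost the least possible number, but may spend exponential time on a run that is already lost. Esparza and Grande [5] later showed that enforcement is also possible for *blind* monitors, which see only the labels of states.

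This leaves two questions. Can a monitor abort as quickly as the cautious one and reset as rarely as the bold one? And how much does such a monitor gain by observing states? To make them precise, call a state *doomed* if no run through it satisfies the property. The *delay* is the expected number of steps that a run takes from doomed states before it is aborted. A monitor that knows the chain can have delay 0. The cautious monitor has delay at most $n$ on chains with $n$ states.

Consider $\mathbf{GF}p$ and a random walk on $\{0,\dots,n\}$ in which only 0 satisfies $p$. Give the walk a slight drift away from 0, so that returning from $n$ takes a superpolynomial expected time $H$. Almost all runs are good, but a blind monitor with small delay will rarely sit through the long stretches without $p$. A monitor that observes states can do better. If the walk has stepped back over every edge on its way out, then the monitor knows a path to 0 and can safely wait. About $\ln H$ edges are never crossed backwards on the way out, but they come in clusters of about $\ln n$. The probability that there is none turns out to be about $H^{-1/\ln n}$.

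Our main result is that, for properties recognized by deterministic Büchi automata, no chain and no monitor does better than this example. Suppose a monitor treats all runs alike and has delay at most $D\ge1$ on chains with $n+O(1)$ states. If it needs $r$ runs on average on a chain with $n$ states, then the hitting time $H$ of that chain satisfies
$$H\le e\,nD\,(4r)^{\ln n+4}.$$
This holds even if the monitor was designed for that chain, and it extends to monitors that count their resets. We assume that monitors watch the product of the system and the automaton, and that they forget the aborted runs. The monitors of [5, 6] are of this kind, and we show that the bound fails without the second assumption.

We then ask what worst-case delay a blind monitor needs in order to use at most $4r$ runs on the same chain. For transition probabilities at least $q$, the answer depends on the place of the property in the hierarchy of Manna and Pnueli [10].

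| Property | Delay needed by a blind monitor |
|---|---|
| obligation | at most $\mathrm{poly}(n,\log\frac1q)\cdot D\cdot r$ |
| recurrence, not obligation | at most $\mathrm{poly}(n,\log\frac1q)\cdot D\cdot r^{\ln n+5}$; on some chains at least $r^{(1-o(1))\ln n}$, with $D$ polynomial and $r$ unbounded |
| not recurrence | on some chains at least $2^{\Omega(n)}$, with $D=O(n)$ and $r\le4$ |

The upper bounds are attained by a simple *timeout monitor*. The separations hold for $q=1/4$. They use a *patient monitor*, which is a cautious monitor that forgives a limited number of bad prefixes.

**Related work.** The lower bound in [6, Fact 1] concerns the number of steps on one family of chains, on which even a fully informed monitor is slow. The asymptotically optimal bounds of [5] concern the blind setting. To our knowledge, no nontrivial lower bound on resets that holds chain by chain was known. The candidates used in [6] come from Daca et al. [3]. Esparza and Fischer [4] use the explored graph to compute verdicts with confidence scores, without resets.

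Our proof borrows from the theory of cut times of transient chains. Benjamini, Gurel-Gurevich and Schramm [1] obtain cut times from permanent drops of a hitting probability. Halberstam and Hutchcroft [7] control the logarithmic clustering of such drops. From them we also take the ideas of discarding small drops and of adding killing. Clustering in birth-and-death chains is studied in [2, 8]. These works ask whether an infinite chain has infinitely many cut times. We need a tail bound for finite chains with the right constant in the exponent, which we obtain by decomposing at the first cut.

**Appendix.** The proofs of Lemmas 2 and 4 are in Appendix A.

## 2 Preliminaries

**Automata.** Fix a satisfiable ω-regular property $\varphi$ and a deterministic Rabin automaton $\mathcal A$ for it, with all states reachable. Constants may depend on $\mathcal A$.

We call $\varphi$ a *recurrence* property if a deterministic Büchi automaton recognizes it. It is an *obligation* if both $\varphi$ and $\neg\varphi$ are recurrence properties. Obligations have *weak* deterministic Büchi automata, in which each strongly connected component (SCC) has only accepting or only rejecting states [11]. We take $\mathcal A$ to be Büchi, and weak, whenever $\varphi$ permits. In a Büchi automaton we declare accepting every state from which all words are accepted. This preserves the language and weakness.

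A *loop* is the set of states of a nonempty closed walk in $\mathcal A$. By Landweber's theorem [9], $\varphi$ is a recurrence property iff no rejecting loop contains an accepting loop. Dually, $\neg\varphi$ is one iff no accepting loop contains a rejecting loop.

**Chains.** A *chain* is a finite labelled Markov chain $\mathcal M$ in which each state $x$ carries a state of $\mathcal A$, namely the one reached on the labels of any path from an initial state to $x$. The product of any labelled Markov chain with $\mathcal A$ is a chain. Its states are opaque identifiers: a monitor is not promised that two product states with the same system component have related transitions. For $\mathbf{GF}p$ the label determines the automaton state, so this is no restriction.

Let $\mathcal C(n,q)$ be the class of chains with at most $n$ states whose positive transition probabilities are at least $q$. We write $X_0X_1\cdots$ for the run, $\mathsf p_\varphi$ for the probability that it satisfies $\varphi$, and $\eta_Y=\min\{t\ge0\mid X_t\in Y\}$.

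A set of states is *good* if visiting exactly these states infinitely often satisfies the acceptance condition, and *bad* otherwise. Almost every run enters a bottom SCC (BSCC) and traverses all its edges infinitely often. A state is *doomed* if no infinite path starting in it satisfies the acceptance condition.

If $\mathcal A$ is Büchi, let $A$ be the set of states of $\mathcal M$ whose automaton state is accepting, and put
$$H(\mathcal M)=\min_{B}\ \max_{x\in B}\ \mathbb E_x[\eta_A],$$
where $B$ ranges over the reachable good BSCCs.

**Monitors.** A *rule* $\mathcal N$ reads the states and labels of a run and decides after each state, possibly at random, whether to abort. Let $\tau\le\infty$ be the time at which it does. A rule is *blind* if it reads only the labels. Its *survival probability* on $\mathcal M$ is $\mathbb P[\tau=\infty]$. It is *correct* if, on every chain, almost all surviving runs satisfy $\varphi$, and the survival probability is positive whenever $\mathsf p_\varphi>0$.

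A *monitor* is a sequence of rules $\mathcal N_1,\mathcal N_2,\dots$, applied independently to successive runs. Let $R$ be the number of resets and $T$ the number of steps until the last one. Repeating a correct rule with survival probability $s>0$ enforces $\varphi$, with $\mathbb E(R)+1=1/s$.

**Delay.** The *delay* of a rule on a chain is
$$d(\mathcal N,\mathcal M)=\mathbb E\big[\,|\{t<\tau\mid X_t\text{ is doomed}\}|\,\big].$$

Large delay implies large $\mathbb E(T)$ in the following sense. Let $\mathcal M$ have $\mathsf p_\varphi=0$, and add a disjoint good lasso with initial probability $1/(j+1)$. With probability at least $1/e$ the first $j$ runs start in $\mathcal M$, and a monitor that enforces $\varphi$ aborts them all. Hence $\mathbb E(T)\ge d(\mathcal N_j,\mathcal M)/e$.

Adding such a lasso to any chain with initial probability $1/2$ halves the delay. So only constants would change if we required small delay just on chains with $\mathsf p_\varphi\ge1/2$.

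**Candidates.** The graph $G_\pi$ of a path $\pi$ consists of its states and edges. If the last state of $\pi$ has occurred before, its SCC in $G_\pi$ is the *candidate* of $\pi$. A path is *bad* if it has a bad candidate. The cautious rule aborts at the first bad prefix. We use the following result.

**Fact 1** ([6, Proposition 1(b)]). *If $\mathsf p_\varphi>0$, then the runs without a bad prefix have positive probability.*

## 3 The lower bound

In this section and the next, $\varphi$ is a recurrence property. Fix a chain $\mathcal M$ with $n$ states. We first show that a rule with small delay cannot tolerate a long *first* stay in any set disjoint from $A$. We then exhibit at most $n$ such sets with the property that a run that strays far from $A$ is likely to have a long first stay in one of them.

**Truncations.** Let $Y$ be a set of states disjoint from $A$. For each $x\in Y$, some ultimately periodic word is rejected from the automaton state of $x$. The *truncation* $\mathcal M^Y$ redirects all transitions from $x$ that leave $Y$ into a lasso of fresh states spelling this word.

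One lasso per automaton state suffices. So if $\mathcal M\in\mathcal C(n,q)$, then $\mathcal M^Y\in\mathcal C(n+c,q)$ for a constant $c$. All states of $Y$ are doomed in $\mathcal M^Y$.

The *first sojourn* $I_Y$ is the maximal interval of times that starts at $\eta_Y$ and during which the run is in $Y$. It is empty if $Y$ is never visited.

**Lemma 1.** *On $\mathcal M$, every rule $\mathcal N$ satisfies $\mathbb E\big[|I_Y|\cdot\mathbf 1_{\tau=\infty}\big]\le d(\mathcal N,\mathcal M^Y)$.*

*Proof.* A path $X_0\cdots X_t$ with $t\in I_Y$ uses no redirected transition. Hence $\mathbb P[t\in I_Y,\ t<\tau]$ is the same in $\mathcal M$ and $\mathcal M^Y$. In $\mathcal M^Y$ the state $X_t$ is doomed on this event. Sum over $t$. ∎

**Levels and cuts.** Fix $0<\varepsilon<1$. *Mark* each time $t\ge0$ with probability $\varepsilon$, independently of everything else. Define
$$h(x)=\mathbb E_x\big[(1-\varepsilon)^{\eta_A}\big].$$
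This is the probability of reaching $A$ from $x$ no later than the first marked time.

Let $1=v_0>v_1>\cdots$ list 1 and the other values of $h$. For $i\ge1$, the *$i$-th level* is $Y_i=\{x\mid h(x)\le v_i\}$. There are at most $n$ levels. They are nested and disjoint from $A$. A level is a *cut* if the first sojourn in it contains a marked time.

**Lemma 2.** *For every $0<\theta<1$,*
$$\mathbb P\big[\text{the run visits a state with }h\le\theta\text{ and no level is a cut}\big]\le(e\theta)^{1/(\ln n+3)}.$$

The proof is in Appendix A.1.

**Theorem 1.** *Let $\varphi$ be a recurrence property and $\mathcal M$ a chain with $n$ states. Suppose some rule has survival probability at least $s>0$ on $\mathcal M$, and delay at most $D$ on all truncations of $\mathcal M$, where $D\ge1$. Put*
$$L=e\,nD\,(4/s)^{\ln n+4}.$$
*Then there is a set $Z$ of states such that*

- *(a) the run avoids $Z$ with probability at least $s/2$;*
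- *(b) $\mathbb E_x[\eta_{A\cup Z}]\le L$ for every state $x$.*

*In particular, $H(\mathcal M)\le L$.*

*Proof.* Take $\varepsilon=s/(4nD)$, $\theta=(s/4)^{\ln n+3}/e$ and $Z=\{x\mid h(x)\le\theta\}$.

(a) Given the run and the random choices of the rule, a level $Y$ is a cut with probability at most $\varepsilon|I_Y|$. By Lemma 1, the probability that the run survives and some level is a cut is at most $n\varepsilon D=s/4$. By Lemma 2, the probability that it visits $Z$ and no level is a cut is at most $s/4$. So it survives and avoids $Z$ with probability at least $s/2$.

(b) Every state outside $Z$ can reach $A$, so $U=\max_x\mathbb E_x[\eta_{A\cup Z}]$ is finite. Start outside $Z$, and run until one step after the first marked time. This takes $1/\varepsilon$ steps in expectation and reaches $A$ with probability at least $\theta$. The Markov property gives $U\le1/\varepsilon+(1-\theta)U$. Thus $U\le1/(\varepsilon\theta)=L$.

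Finally, by (a) some reachable BSCC is disjoint from $Z$. By (b) it is good, and $\mathbb E_x[\eta_A]\le L$ for all its states. ∎

**Performance.** The delay assumption holds whenever $\mathcal M\in\mathcal C(n,q)$ and the rule has delay at most $D$ on $\mathcal C(n+c,q)$. So knowing $n$ and $q$ does not help.

At the bold extreme, a rule with constant survival probability needs $D\ge H(\mathcal M)/n^{O(1)}$. At the cautious extreme we obtain the following bound, in which the delay may grow with the number of resets.

**Corollary 1.** *Let $\varphi$ be a recurrence property, $\mathcal M$ a chain with $n$ states and $\mathsf p_\varphi>0$, and $a\ge0$. Suppose that for every $j$ the $j$-th rule of a monitor has delay at most $(nj)^a$ on all truncations of $\mathcal M$. Then on $\mathcal M$*
$$\mathbb E(R)+1\ \ge\ \frac{H(\mathcal M)^{1/(\ln n+4+a)}}{16e^{a+1}}.$$

*Proof.* Put $\Lambda=\ln n+4$ and assume $H=H(\mathcal M)>0$. By Theorem 1, the survival probability of the $j$-th rule is at most
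$$4\big(en(nj)^a/H\big)^{1/\Lambda}\le4e^{a+1}(j^a/H)^{1/\Lambda}.$$
Hence $\mathbb P[R<r]\le4e^{a+1}(r^{\Lambda+a}/H)^{1/\Lambda}$. For $r=\lfloor H^{1/(\Lambda+a)}/(8e^{a+1})\rfloor$ this is at most $1/2$, so $\mathbb E(R)\ge r/2$. ∎

## 4 The timeout monitor

Theorem 1 says that a rule with small delay can do well only if many runs visit $A$ regularly. A blind rule can check this, since the labels determine the automaton states. The timeout monitor repeats the rule in Algorithm 1, where $b\ge1$ is an integer. The idea of waiting periods that grow along the run is from [5].

**Algorithm 1** (Timeout$_b$)

```
1: draw B with P[B = b+i] = 2^(-i-1) for i = 0, 1, 2, ...
2: for k = 0, 1, 2, ... do
3:    repeat extend the path by one step
4:    until its last state is in A, or this iteration took B⌈log₂(k+2)⌉ steps
5:    if the last state is not in A then abort
```

**Proposition 1.** *Let $\varphi$ be a recurrence property.*

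- *(a) Suppose the run avoids a set $Z$ with probability at least $p>0$, and $\mathbb E_x[\eta_{A\cup Z}]\le L$ for all $x$, where $L\ge1$. Conditioned on any value $B\ge4L\lceil\log_2(6/p)\rceil$, the survival probability of* Timeout$_b$ *is at least $p/2$.*
- *(b)* Timeout$_b$ *is correct.*
- *(c) Its delay on $\mathcal C(n,q)$ is $O(b\,n^2\log(2/q))$.*

*Proof.* (a) Let $r=\lceil\log_2(6/p)\rceil$. From any state, $A\cup Z$ is reached within $\lceil2L\rceil$ steps with probability at least $1/2$. Iteration $k$ allows at least $1+\lceil2L\rceil\,r\lceil\log_2(k+2)\rceil$ steps. So the probability that the run avoids $Z$ and is aborted in iteration $k$ is at most $(k+2)^{-r}$. The sum over $k$ is at most $3\cdot2^{-r}\le p/2$.

(b) Surviving runs visit $A$ infinitely often. If $\mathsf p_\varphi>0$, apply (a) with $Z$ the union of the bad BSCCs, and use that $B$ is unbounded.

(c) Let $\zeta$ be the first time at which the run is in a doomed state or in a BSCC. Then $\mathbb E[\zeta]\le nq^{-n}$. In a BSCC either all states are doomed or none is. So a run that ever reaches a doomed state does so at time $\zeta$.

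A doomed state of $A$ lies on no cycle and is visited at most once. Therefore the doomed part of the run meets at most $n+1$ iterations, all with $k\le\zeta+n$. By Jensen's inequality, the delay is at most
$$(n+1)(b+1)\big(1+\log_2(nq^{-n}+n+2)\big).\qquad∎$$

**Performance.** We can now compare the timeout rule with every competitor, on every chain.

**Theorem 2.** *Under the assumptions of Theorem 1,* Timeout$_b$ *has survival probability at least $s/4$ on $\mathcal M$ for some*
$$b=O\big(nD\,(4/s)^{\ln n+5}\big)$$
*that depends only on $n$, $D$ and $s$. If $\varphi$ is an obligation, then $b=\lceil2nD/s\rceil+1$ suffices.*

*Proof.* For the first claim, combine Theorem 1 and Proposition 1(a) with $p=s/2$.

For the second, $\mathcal A$ is weak, so each SCC of $\mathcal M$ is contained in $A$ or disjoint from it. A run has at most one sojourn in each SCC. Summing Lemma 1 over the SCCs disjoint from $A$ gives, for the competing rule,
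$$\mathbb E\big[\,|\{t\mid X_t\notin A\}|\cdot\mathbf 1_{\tau=\infty}\big]\le nD.$$
By Markov's inequality, with probability at least $s/2$ the run is outside $A$ at most $2nD/s$ times. Timeout$_b$ does not abort such a run. ∎

Together with Proposition 1(c), this gives the two upper bounds of the table.

## 5 The patient monitor

Now let $\varphi$ be arbitrary. Call a path $\pi$ *hopeless* if it has a candidate and no nonempty closed walk of $G_\pi$ inside the candidate has a good set of states. Hopeless paths are bad. The patient monitor repeats the rule in Algorithm 2.

**Algorithm 2** (Patient$_{g,g'}$)

```
1: i ← 0; j ← 0
2: repeat
3:    extend the path π by one step
4:    if π is hopeless then i ← i+1
5:    if π is bad then j ← j+1
6: until i > g or j > g'
7: abort
```

**Proposition 2.** *For all integers $g,g'\ge0$, the rule* Patient$_{g,g'}$ *is correct, and has delay at most $n+g$ on every chain with $n$ states.*

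*Proof.* Almost every run that violates $\varphi$ traverses all edges of a bad BSCC. From then on all its prefixes are bad, so it is aborted. Runs without a bad prefix survive, and Fact 1 gives correctness.

A prefix that ends in a doomed state either visits that state for the first time or is hopeless. Before the abort there are at most $n$ prefixes of the first kind and $g$ of the second. ∎

To separate this rule from the blind ones we use the following observation.

**Lemma 3.** *Suppose the runs of $\mathcal M$ and $\mathcal M'$ can be coupled so that the run of $\mathcal M'$ is in a doomed state at some almost surely finite time $\sigma$. Suppose further that, for some $\beta>0$ and every integer $W\ge1$, the labels agree at all times before $\sigma+W$ with probability at least $1-\beta W$. Then every blind rule with survival probability $s'$ on $\mathcal M$ has delay at least $s'^2/(4\beta)-1$ on $\mathcal M'$.*

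*Proof.* Apply the rule to both runs with the same random choices. With probability at least $s'-\beta W$, it never aborts in $\mathcal M$ and the labels agree before $\sigma+W$. In that case it takes at least $W$ steps from doomed states in $\mathcal M'$. Choose $W=\lfloor s'/(2\beta)\rfloor$. ∎

**Encoding bits.** Suppose $\mathcal A$ has loops $C_0\subset C_1$, exactly one of which is accepting. Choose a word $u$ leading to a state of $C_0$. Choose words $w_0,w_1$ that lead from this state back to itself and visit exactly $C_0$ and $C_1$, respectively. By taking powers, assume $|w_0|=|w_1|=\ell\ge1$.

Let $\mathcal K$ be a Markov chain whose states are labelled by bits. The chain $\widehat{\mathcal K}$ starts with a path spelling $u$ and continues as $\mathcal K$, with each state of bit $i$ replaced by a *block*, a path spelling $w_i$. If $C_1$ is the accepting loop, a run satisfies $\varphi$ iff it sees infinitely many 1s. If $C_0$ is, a run satisfies $\varphi$ iff it sees finitely many.

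### 5.1 Recurrence properties

For $0<\delta\le1$, let $\mathcal K_{m,\delta}$ be the following walk on $\{0,\dots,m\}$, started at 0. From an interior state it moves right with probability $e^\delta/(1+e^\delta)$ and left otherwise. From 0 and $m$ it moves to the only neighbour. State 0 has bit 1, and all other states have bit 0.

**Lemma 4.** *Let $m$ be sufficiently large, $1\le k\le\sqrt m$ and $\delta=k/m$. Then $\mathcal K_{m,\delta}$ traverses all its $2m$ edges within $m^4$ steps with probability at least*
$$s_0=\tfrac16\exp\Big(-\frac{k}{\ln(m/(2k))}\Big).$$

The proof is in Appendix A.2.

**Theorem 3.** *Let $\varphi$ be a recurrence property that is not an obligation, and let $m,k,s_0$ be as in Lemma 4. There are $n=\Theta(m)$ and chains $\mathcal M,\mathcal M'\in\mathcal C(n,1/4)$ such that*

- *(a) $\mathcal M$ has $\mathsf p_\varphi=1$ and $H(\mathcal M)\ge e^{k-1}$;*
- *(b)* Patient$_{n^4,n^4}$ *has survival probability at least $s_0$ on $\mathcal M$;*
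- *(c) every blind rule with survival probability $s'$ on $\mathcal M$ has delay at least $s'^2e^{k-1}/4-1$ on $\mathcal M'$.*

*Proof.* By Landweber's theorem there are loops $C_0\subset C_1$ with only $C_1$ accepting. Let $\mathcal M=\widehat{\mathcal K}_{m,\delta}$, which has $n=|u|+\ell(m+1)$ states. Obtain $\mathcal M'$ in the same way after making $m$ absorbing.

(a) The only BSCC of $\mathcal M$ is good, and it meets $A$ only in the block of 0. By the gambler's ruin formula, an excursion from $m$ reaches 0 with probability at most $e^{-\delta(m-1)}\le e^{1-k}$. So at least $e^{k-1}$ excursions are needed on average.

(b) On the event of Lemma 4, the run traverses all edges of $\mathcal M$ within $|u|+\ell(m^4+1)\le n^4$ steps. From then on its candidate is the good BSCC. So it has at most $n^4$ bad prefixes.

(c) Let the two runs coincide until the time $\sigma$ at which they enter the block of $m$, which is doomed in $\mathcal M'$. The labels continue to agree until $\mathcal M$ returns to the block of 0. By the excursion bound, Lemma 3 applies with $\beta=e^{1-k}$. ∎

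**Performance.** Choose $k=m^{o(1)}$ with $k/\ln m\to\infty$. Then $\ln(1/s_0)=(1+o(1))\,k/\ln n$, and every polynomial in $n$ is $e^{o(k)}$. The patient monitor has delay $O(n^4)$ and satisfies
$$\mathbb E(R)\le H(\mathcal M)^{(1+o(1))/\ln n},$$
which matches Corollary 1. A blind rule with survival probability at least $s_0/4$ needs delay at least $(1/s_0)^{(1-o(1))\ln n}$.

So the term $\ln n$ in Theorems 1 and 2 cannot be replaced by $\gamma\ln n$ for any constant $\gamma<1$, even at the cost of further factors polynomial in $n$ and $D$. For Theorem 2, no other blind rule avoids this cost in delay.

**Example 1.** For $k=\ln^2m$, the patient monitor needs at most $n^{1+o(1)}$ resets on average. Every monitor that repeats a blind rule has $n^{\Omega(\log n)}$ expected resets on $\mathcal M$ or $n^{\Omega(\log n)}$ delay on $\mathcal M'$.

**Memory across resets.** Corollary 1 fails for controllers that remember aborted runs. Take $\mathbf{GF}p$ and $\mathcal K_{m,1}$, with $p$ true only at 0. Here $H\ge e^{m-1}$, so monitors with polynomial delay need $e^{\Omega(m/\ln m)}$ resets.

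Modify Patient$_{6m,6m}$ so that it stores the edges of all runs. Let it ignore every prefix whose last state can reach an accepting cycle along stored edges. As in Proposition 2, it enforces $\mathbf{GF}p$ and has delay at most $n+6m$ in each run, on every chain with $n$ states.

In $\mathcal K_{m,1}$ the expected time from 0 to any state is less than $2.5m$. Each run lasts at least $6m$ steps, so it traverses any given edge with probability at least $1/8$. Once all edges are stored, no further reset occurs. Hence $\mathbb E(R)=O(\log m)$.

### 5.2 General properties

Beyond recurrence properties, a single short cycle can prove that a run is not doomed while its labels look bad for an exponential time.

**Theorem 4.** *Let $\varphi$ be ω-regular but not a recurrence property. For every $m\ge1$ there are $n=\Theta(m)$, chains $\mathcal M,\mathcal M'\in\mathcal C(n,1/2)$ and an integer $g'$ such that*

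- *(a)* Patient$_{0,g'}$ *has survival probability at least $1/4$ on $\mathcal M$, and delay at most $n$ on all chains with at most $n$ states;*
- *(b) every blind rule with survival probability $s'$ on $\mathcal M$ has delay at least $s'^2\,2^{m-3}-1$ on $\mathcal M'$.*

*Proof.* There are loops $C_0\subset C_1$ with only $C_0$ accepting. Let $\mathcal K$ have an initial state $z$ of bit 0, states $1,\dots,m$ of bit 1, and an absorbing state $m+1$ of bit 0. With probability $1/2$ each, $z$ moves to $z$ or 1, and $i\le m$ moves to $z$ or $i+1$.

Obtain $\mathcal K'$ by giving $m+1$ the bit 1 and replacing $z$ by states $z_1,\dots,z_m$ of bit 0. The chain starts at $z_1$, and the transitions from $1,\dots,m$ to $z$ now lead to $z_1$. For $i<m$, the state $z_i$ moves to $z_{i+1}$ or 1 with equal probability, and $z_m$ moves to 1. Put $\mathcal M=\widehat{\mathcal K}$ and $\mathcal M'=\widehat{\mathcal K'}$.

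(a) With probability $1/2$, the first step of $\mathcal K$ is the self-loop at $z$, which closes a good cycle of $\mathcal M$. Every cycle of $\mathcal K$ passes through $z$ or is the self-loop at $m+1$. So on this event every candidate contains a good cycle, and no prefix is hopeless.

Almost every run ends in the good block of $m+1$ and has finitely many bad prefixes. Choose $g'$ so that their number exceeds $g'$ with probability at most $1/4$. The delay bound is Proposition 2.

(b) Every run of $\mathcal K'$ sees infinitely many 1s, so all states of $\mathcal M'$ are doomed. Drive both chains by the same coin flips. The bits agree until $\mathcal K$ takes the self-loop at $z$ for $m$ consecutive steps, or walks straight from 1 to $m+1$. Each of these events begins at a given time with probability at most $2^{-m}$. Apply Lemma 3 with $\sigma=0$ and $\beta=2^{1-m}$. ∎

## 6 Conclusions

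We have bounded how far the short delay of the cautious monitor can be combined with the few resets of the bold one. For recurrence properties, every monitor that watches the product chain, forgets aborted runs and has polynomial delay needs about $H^{1/\ln n}$ runs or more on every chain. Outside the obligations, the patient monitor attains this exponent on a biased walk. In the same model, the worst-case saving in delay from observing states is polynomial, quasi-polynomial or at least exponential, according to the class of the property.

Storing the explored graph across resets can reduce the number of resets exponentially. We do not know a corresponding chain-by-chain lower bound for such controllers.

## A Technical Proofs

### A.1 Proof of Lemma 2

We may assume that $\{x\mid h(x)\le\theta\}$ is nonempty, so that it is a level $Y_m$. If $v_m=0$, then $Y_m$ cannot be left, and it is almost surely a cut if it is visited. So assume $v_m>0$.

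**Discarding small drops.** Put $\delta_l=\ln(v_{l-1}/v_l)$. Let $l_1<\dots<l_r$ be the indices $l\le m$ with $\delta_l\ge1/n$. Write
$$U_j=Y_{l_j},\qquad y_j=\delta_{l_1}+\dots+\delta_{l_j},\qquad y_0=0.$$
The discarded drops sum to at most 1, so $y_r\ge\ln(1/\theta)-1$.

Let $\sigma_j=\eta_{U_j}$, and let $\mathit{Cut}_j$ be the event that $U_j$ is a cut. Define $p_0=1$ and
$$p_j=\mathbb P[\sigma_j<\infty\text{ and none of }\mathit{Cut}_1,\dots,\mathit{Cut}_j],$$
$$f_j=\mathbb P[\mathit{Cut}_j\text{ and none of }\mathit{Cut}_1,\dots,\mathit{Cut}_{j-1}].$$
The probability in the lemma is at most $p_r$. Since the levels are nested,
$$p_j+f_j\le p_{j-1}.\tag{1}$$

**Decomposing at the first cut.** We claim that
$$p_j\le\sum_{i=1}^{j}\frac{f_i}{e^{y_j-y_{i-1}}-1}.\tag{2}$$

Fix $j$. On $\{\sigma_j<\infty\}$, say that $i\le j$ has *failed* if the first sojourn in $U_i$ ended before $\sigma_j$ and contained no mark. The index $j$ has not failed. Let $E_i$ be the event that $\sigma_j<\infty$ and $i$ is the least index that has not failed. The events $E_1,\dots,E_j$ partition $\{\sigma_j<\infty\}$. They are determined by the path up to $\sigma_j$ and the marks before $\sigma_j$.

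On $E_i$, none of $\mathit{Cut}_1,\dots,\mathit{Cut}_{i-1}$ holds. Hence $\mathbb P[E_i\cap\mathit{Cut}_i]\le f_i$.

On $E_i\setminus\mathit{Cut}_i$, the first sojourn in $U_i$ contains $\sigma_j$, and it has no mark from $\sigma_j$ on. Let $x=X_{\sigma_j}$, and let $\xi$ be the time needed to leave $U_i$ from $x$. Given the past, the probability that there is no mark before leaving is $\mathbb E_x[(1-\varepsilon)^\xi]$. To reach $A$ the run must leave $U_i$, and $h\ge v_{l_i-1}$ outside $U_i$. So the strong Markov property gives
$$v_{l_j}\ \ge\ h(x)\ \ge\ v_{l_i-1}\,\mathbb E_x[(1-\varepsilon)^\xi].$$
Put $\rho=e^{-(y_j-y_{i-1})}$. As $v_{l_j}/v_{l_i-1}\le\rho$, we get $\mathbb P[E_i\setminus\mathit{Cut}_i]\le\rho\,\mathbb P[E_i]$, and therefore
$$\mathbb P[E_i\setminus\mathit{Cut}_i]\le\frac{\rho}{1-\rho}\,\mathbb P[E_i\cap\mathit{Cut}_i]\le\frac{f_i}{e^{y_j-y_{i-1}}-1}.$$
Summing over $i$ proves (2).

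**Solving the inequalities.** Let $\lambda=1/(\ln n+3)$. By (1) and then (2),
$$\begin{aligned}
e^{\lambda y_r}p_r-1&=\sum_{j=1}^r\big(e^{\lambda y_j}p_j-e^{\lambda y_{j-1}}p_{j-1}\big)\\
&\le\sum_{j=1}^r\Big(\big(e^{\lambda y_j}-e^{\lambda y_{j-1}}\big)p_j-e^{\lambda y_{j-1}}f_j\Big)\\
&\le\sum_{i=1}^r e^{\lambda y_{i-1}}f_i\,(B_i-1),
\end{aligned}$$
where, writing $u_j=y_j-y_{i-1}$,
$$B_i=\sum_{j=i}^r\frac{e^{\lambda u_j}-e^{\lambda u_{j-1}}}{e^{u_j}-1}.$$
The term $j=i$ is at most $\lambda$ by convexity. Each later term is at most $\lambda\int_{u_{j-1}}^{u_j}e^{\lambda u}/(e^u-1)\,du$. Since $u_i\ge1/n$ and $\lambda\le1/2$,
$$B_i\le\lambda\Big(1+\int_{1/n}^\infty\frac{e^{u/2}}{e^u-1}\,du\Big)=\lambda\Big(1+\ln\coth\frac1{4n}\Big)\le\lambda\big(1+\ln(5n)\big)\le1.$$
Hence $p_r\le e^{-\lambda y_r}\le(e\theta)^\lambda$. ∎

### A.2 Proof of Lemma 4

Consider the walk on $\mathbb Z$ with the same bias, started at 0. It tends to $+\infty$, and from $j$ it ever reaches $j-r$ with probability $e^{-\delta r}$. Call $i\ge1$ *one-way* if the walk never steps from $i$ to $i-1$. Let $f_i$ be the probability that $i$ is the least one-way point, and put $p_j=1-\sum_{i\le j}f_i$.

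**No one-way points.** For this walk the analogue of (2) is an equality. At the first visit to $j$, let $J\in\{1,\dots,j\}$ be the least point from which the walk has not yet stepped left. A point $i\le j$ is the least one-way point iff $J=i$ and the walk does not reach $i-1$ afterwards. So
$$f_i=\mathbb P[J=i]\,\big(1-e^{-\delta(j-i+1)}\big).$$
Since the probabilities $\mathbb P[J=i]$ sum to 1,
$$p_j=\sum_{i=1}^j\frac{f_i}{e^{\delta(j-i+1)}-1}.$$

Shifting the walk at its first visit to 1 shows that $f_{i+1}\le f_i$. Therefore $p_j\ge f_jS_j$, where $S_j=\sum_{r=1}^j1/(e^{\delta r}-1)$. It follows that
$$p_{j-1}=p_j+f_j\le(1+1/S_j)\,p_j.$$
For $j<1/\delta$ we use $1+1/S_j\le e^\delta$. For $j\ge1/\delta$ we use
$$S_j\ge\int_1^{j+1}\frac{dr}{e^{\delta r}-1}=\frac1\delta\ln\frac{1-e^{-\delta(j+1)}}{1-e^{-\delta}}\ge\frac1\delta\ln\frac1{2\delta}.$$
Multiplying over $j\le m$ and substituting $\delta=k/m$ gives
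$$p_m\ge\exp\Big(-1-\frac{k}{\ln(m/(2k))}\Big).\tag{3}$$

**Returning to the finite walk.** Keep only the steps with both ends in $\{0,\dots,m\}$. After the last such step, which ends at $m$, continue with an independent run of $\mathcal K_{m,\delta}$ from $m$. The result is distributed as a run of $\mathcal K_{m,\delta}$.

If none of $1,\dots,m$ is one-way, then the kept steps traverse all $2m$ edges. The number of kept steps is at most the time of the last visit to $\{0,\dots,m\}$.

The drift is $\tanh(\delta/2)\ge1/(3m)$. By Hoeffding's inequality, at time $t\ge m^4$ the walk is at or below $m$ with probability at most $e^{-t/(72m^2)}$. So the last visit occurs after time $m^4$ with probability $O(m^2e^{-m^2/72})$. For large $m$ this is less than $p_m/2$, because (3) gives $p_m\ge e^{-1-\sqrt m}$. The probability in the lemma is thus at least $p_m/2\ge s_0$. ∎
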